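# Passive Learning with Label Comparisons: One Ranking Is Worth $k^2$ Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An annotator who compares labels can report the best of $k$ classes, or can rank all of them. Yona et al. (2022) showed that, in the worst case, rankings do not reduce the number of examples needed to learn a linear classifier on the line. We ask what a ranking is worth for a *typical* linear teacher. We first extend their negative result to every dimension $d\ge2$: even under Gaussian inputs, some teachers require $\Omega(kd/\epsilon)$ rankings. We then show that after a random perturbation of any teacher, $\tilde O(d+d/(k\epsilon))$ rankings suffice under any isotropic log-concave distribution. Thus, at high accuracy, adding classes makes learning easier. For a Gaussian teacher with $d\ge\log^2k$, this bound is tight and argmax supervision requires $\tilde\Theta(kd/\epsilon)$ examples, so one ranking is worth $\tilde\Theta(k^2)$ labels once $\epsilon\le1/k$.

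## 1 Introduction

In many learning problems examples are scarce, but much can be said about each of them. A physician can order the possible diagnoses of a patient, and a model that is being distilled can order its outputs. Ranking $k$ classes takes only $O(\log k)$ times as many comparisons as finding the best one. If the goal is only to predict the best class, is the rest of the ranking useful?

Yona, Moran, Elidan and Globerson (2022) studied this for linear classifiers. They proved that on the line, rankings do not improve the worst-case sample complexity, and they left higher dimensions open. Their experiments with random teachers showed a gain in dimension ten and none in dimension two. They conjectured that the gain was due to the uniform input distribution.

Our question is how large the gain is for a typical teacher, and where it comes from. A natural guess is a factor of about $k$, since a ranking consists of $k-1$ successive choices.

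Our first result is that the input distribution alone does not explain the gain. Under Gaussian inputs, in every dimension, there are teachers for which rankings save only a constant factor.

Our main result is that these teachers are fragile. If the weights of an arbitrary teacher are randomly perturbed, then $\tilde O(d+d/(k\epsilon))$ rankings suffice, in every dimension $d\ge2$. For Gaussian inputs and a small constant failure probability, our upper and lower bounds give the following picture. Tildes hide powers of $\log k$ only.

| Teacher | Argmax labels | Rankings |
|---|---|---|
| Worst case | $\Theta(kd/\epsilon)$ | $\Theta(kd/\epsilon)$ |
| Gaussian | $\tilde\Theta(kd/\epsilon)$ for $d\ge\log^2k$ | $\tilde\Theta\big(d+\frac{d}{k\epsilon}\big)$ for $d\ge3$ |

For intuition, suppose all weight vectors except $w_i$ are known. A point of $\mathbb R^d$ can be located to precision about $d/N$ from its position relative to $N$ random hyperplanes. Among $m$ argmax labels, only about $m/k$ concern class $i$. In contrast, $m$ rankings compare class $i$ with another class about $mk$ times. The resulting precisions are $kd/m$ and $d/(km)$.

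There are two obstacles to making this rigorous. The other weight vectors are also unknown, and the comparisons within one ranking are dependent. We overcome both with a single geometric condition: no thin tube contains many weight vectors.

## 2 Related Work

**Label comparisons.** The active learner of Yona et al. (2022) compares classes that share a decision boundary. Our passive learner draws its accuracy from pairs whose weight vectors are far apart, mostly at inputs where neither class is the best.

**Label ranking.** For linear rankings under Gaussian inputs, Fotakis et al. (2022) obtain $\tilde O(d/\epsilon)$ examples for the normalized Kendall tau loss and $\tilde O(kd/\epsilon)$ for the top label, with tildes also hiding logarithms of $d$ and $1/\epsilon$. They tolerate noise, which we do not. For perturbed teachers without noise, we improve these bounds by factors of up to $k$ and $k^2$. We know of no earlier bound that decreases with $k$.

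**Rigidity and ordinal embedding.** Recovering points from the directions between them is the subject of bearing rigidity. For Gaussian inputs, the expectation of our update is the formation control law of Zhao and Zelazo (2016). Hand et al. (2018) prove quantitative rigidity estimates for random points, in the same spirit as our Lemma 5.3. Ellenberg and Jain (2019) study how accurately distance comparisons determine a point set.

**Techniques.** Our teacher model follows smoothed analysis (Spielman and Teng, 2004). Our update is a batch structured perceptron (Collins, 2002). For a single halfspace, related updates attain the $d/\epsilon$ rate up to logarithms (Matsumoto and Mazumdar, 2022). Our worst-case teacher simulates a decision list by geometrically growing weights, a device that Diakonikolas et al. (2026) use against the multiclass perceptron.

## 3 Preliminaries

**Multi-class learning.** Let $d,k\ge2$. A teacher is a tuple $W=(w_1,\dots,w_k)$ of distinct vectors in $\mathbb R^d$, and we write $w_{ij}=w_i-w_j$. It assigns to $x$ the scores $\langle w_i,x\rangle$ and the label $y_W(x)=\arg\max_i\langle w_i,x\rangle$. We write $\mathrm{gap}(x)$ for the difference between the two largest scores. The loss of a classifier $h$ is $L(h)=\Pr_{x\sim\mathcal D}[h(x)\ne y_W(x)]$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

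**Supervision.** The learner receives $m$ independent inputs from $\mathcal D$. Each comes either with its *argmax label* or with its *ranking*, meaning all the signs of $\langle w_{ij},x\rangle$.

For every teacher, $\lceil kd/(\epsilon\delta)\rceil$ argmax labels suffice for loss $\epsilon$ with probability $1-\delta$. This is the standard compression argument (cf. Daniely and Shalev-Shwartz, 2014): the maximum-margin solution is determined by at most $kd$ examples, so its expected loss is at most $kd/(m+1)$.

**Definition 3.1 (Random teachers).** For $0<\sigma\le1$, a *$\sigma$-smoothed teacher* has $w_i=a_i+\sigma g_i$. Here the $a_i$ are arbitrary fixed vectors with $|a_i|\le1$, and the $g_i\sim N(0,I/d)$ are independent. The *Gaussian teacher* is the case $a_i=0$, $\sigma=1$.

**Input distributions.** Our upper bound holds for any isotropic log-concave $\mathcal D$. We use only the following fact (Lovász and Vempala, 2007; Klivans et al., 2009). The marginal on any subspace of dimension at most five has a density $f$ with
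$$f(z)\le Ce^{-c|z|}\ \text{ for all }z,\qquad f(z)\ge c\ \text{ for }|z|\le1/9.\tag{1}$$

Our lower bounds are for Gaussian inputs. The length of an input is then independent of its direction and of its ranking. In those proofs we therefore suppress it and take $x$ uniform on the sphere of radius $\sqrt d$. For each such $x$ and $g\sim N(0,I/d)$, the variable $\langle g,x\rangle$ is standard normal. For unit vectors $z,e$, the variable $\langle z,x\rangle$ is 1-subgaussian, and conditioning on it gives
$$\Pr\big[|\langle z,x\rangle|\le t,\ |\langle e,x\rangle|\ge s\big]\le Ct\,e^{-cs^2}\qquad(s,t\ge0).\tag{2}$$

## 4 Worst-case teachers

We start with the negative result.

**Theorem 4.1.** *Let $\mathcal D=N(0,I_d)$ and $\epsilon\le c$. For every learner that uses $m\le ckd/\epsilon$ rankings, there is a teacher for which $\Pr[L(h)>\epsilon]\ge c$.*

This bound and those of Theorem 6.1 rest on one lemma, proved in Appendix A. It says that data carrying much less than $d$ bits about a Gaussian vector leave most of its projections uncertain.

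**Lemma 4.2.** *Let $v\sim N(0,I/d)$, let $S$ be data with mutual information $I(v;S)\le J$, and let $x$ be independent of both. Let $B$ be a subset of the sphere with $\mathbb E[xx^\top\mid x\in B]\preceq\Lambda I$, and let $a:B\to[-1,1]$. If $\Lambda J\le d/1000$, then every predictor $p(S,x)\in\{0,1\}$ satisfies*
$$\Pr\Big[p(S,x)\ne\mathbf 1[\langle v,x\rangle>a(x)]\ \text{ and }\ |\langle v,x\rangle-a(x)|\le1\ \Big|\ x\in B\Big]\ge\tfrac1{10}.$$

To bound $J$, we add up the entropies of the observations given their inputs. For standard normal $Z$, the bit $\mathbf 1[Z>a]$ has entropy at most $Ce^{-a^2/4}$. Together with (2), this gives, for fixed $n\neq0$ and $\tau>0$,
$$H\big(\operatorname{sign}\langle n+\tau v,x\rangle\ \big|\ x\big)\le C\tau/|n|.\tag{3}$$

*Proof of Theorem 4.1.* Let $\tau=C_1\epsilon/k\le1/(20k)$, where $C_1$ is a large constant. For $1\le l<k$, put $\phi_l=l\pi/(2k)$ and
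$$n_l=(\cos\phi_l,\sin\phi_l,0,\dots,0),\qquad n_l'=(\sin\phi_l,-\cos\phi_l,0,\dots,0).$$
Let $z_l=n_l+\tau v_l$, with independent $v_l\sim N(0,I/d)$. Take $w_1=0$ and $w_{l+1}=A^lz_l$.

As $A\to\infty$, class $j$ beats class $i<j$ exactly when $\langle z_{j-1},x\rangle>0$. The label is then $l+1$ for the largest $l$ with $\langle z_l,x\rangle>0$, or $1$ if there is none. We first analyze this limit.

Consider the bands
$$B_l=\{x:|\langle n_l,x\rangle|\le\tau,\ \langle n'_l,x\rangle\ge1/2\}.$$
Each has probability at least $c\tau$, so by (2) it satisfies the hypothesis of Lemma 4.2 with $\Lambda\le C$. For $x\in B_l$ and $j>l$,
$$\langle n_j,x\rangle\le\tau-\tfrac12\sin(\phi_j-\phi_l)\le\tau-\frac{j-l}{2k}\le-9\tau(j-l).$$
Hence the bands are disjoint. Moreover, given $x\in B_l$, with probability at least $0.99$ all $\langle z_j,x\rangle$ with $j>l$ are negative. In that case the label is $l+1$ exactly when $\langle z_l,x\rangle>0$.

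Condition on all $v_j$ with $j\ne l$. By (3), the sample carries information at most $Cm\tau$ about $v_l$. For $m\le ckd/\epsilon$, Lemma 4.2 applies with $a(x)=-\langle n_l,x\rangle/\tau$ and $p=\mathbf 1[h(x)=l+1]$. It shows that $h$ errs with probability at least $0.09$ given $x\in B_l$.

The error rate of $h$ on $\bigcup_lB_l$ thus has mean at least $0.09$, so it exceeds $0.04$ with probability at least $0.05$. This union has mass at least $ck\tau$. For large $C_1$ we get $L(h)>2\epsilon$ with probability at least $0.05$.

Finally, with probability tending to one as $A\to\infty$, the finite teacher produces the same sample as the limit, and their labels differ on mass less than $\epsilon$. Fixing a large $A$ and a suitable outcome of the $v_l$ proves the theorem. ∎

## 5 Smoothed teachers

The teacher above has weights at $k$ different scales. Our main result is that after a perturbation, every teacher is much easier to learn.

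**Theorem 5.1.** *Let $\mathcal D$ be isotropic log-concave, let $W$ be a $\sigma$-smoothed teacher, and let $\epsilon,\delta\in(0,1/4)$. There is an algorithm, not depending on $\mathcal D$ or on the $a_i$, that uses*
$$\Big(\frac{\log(k/\delta)}{\sigma}\Big)^{O(1)}\Big(d+\frac{d}{\delta k\epsilon}\Big)$$
*rankings and returns a linear classifier of loss at most $\epsilon$, with probability at least $1-\delta$ over the teacher and the sample. It solves one linear or convex quadratic program, and otherwise uses polynomially many arithmetic operations.*

The proof recovers the weights of any teacher with the following deterministic property.

**Definition 5.2 (Spread teachers).** A teacher of diameter $\Delta=\max_{i,j}|w_{ij}|$ is *$\kappa$-spread* if, for every line and every $t\ge0$, at most $\kappa(1+kt)$ of the $w_j$ lie within distance $t\Delta$ of that line.

Rankings cannot distinguish $W$ from its *copies* $(\alpha w_i+b)_i$, where $\alpha>0$ and $b\in\mathbb R^d$. Call a copy *normalized* if its diameter is in $[1/2,2]$. Through Corollary 5.6, assume that $W$ is $\kappa$-spread and $k\ge200\kappa$, and set $\rho=1/(2000\kappa)$. Then:

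> (∗) In a normalized copy, at most $k/100$ points lie within $4\rho$ of any line.

**Algorithm 1: learning a spread teacher from rankings.**

1. Draw $n_0$ rankings. By linear programming, find $U=(u_1,\dots,u_k)$ strictly consistent with them, and rescale it to diameter 1.
2. Fix the graph $G$ on $[k]$ in which $i\sim j$ when $|u_{ij}|\ge2\rho$.
3. For $s=0,\dots,T-1$, draw $m_s$ fresh rankings. For each $i$, compute a median-of-means estimate $\hat F_i$ of the mean $F_i$ of
$$Z_i(x)=\frac xk\sum_{j\sim i}\big(\operatorname{sign}\langle u_{ij},x\rangle-\operatorname{sign}\langle w_{ij},x\rangle\big).$$
Then update $U\leftarrow U-\gamma\hat F$.
4. Return $U$.

The sum in $Z_i$ is twice the error in the predicted rank of class $i$ among its neighbors in $G$. The parameters are set below. From $n\ge C\log(1/\delta)$ independent copies of a random vector $Z$, median of means estimates $\mathbb EZ$ to within $C\sqrt{\mathbb E|Z|^2\log(1/\delta)/n}$ with probability $1-\delta$ (Hsu and Sabato, 2016).

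The analysis uses three lemmas, proved in Appendix B. Call a graph *dense* if all its degrees are at least $0.99k$. Let $P_w$ denote the projection orthogonal to $w$. The first lemma says that approximate directions determine approximate positions.

**Lemma 5.3 (Rigidity).** *Let $W$ be normalized, $G$ dense, and $U$ arbitrary. Put $q_{ij}=|P_{w_{ij}}u_{ij}|$, $q_i=\frac1k\sum_{j\sim i}q_{ij}$ and $q=\frac1k\sum_iq_i$. There are $\alpha\in\mathbb R$ and $b\in\mathbb R^d$ such that*
$$|u_i-\alpha w_i-b|\le C\rho^{-3}(q_i+q)\quad\text{for all }i.$$

For a tuple $V$, write $\|V\|_\infty=\max_i|v_i|$ and $\|V\|_2^2=\frac1k\sum_i|v_i|^2$. Let $\Pi$ be the orthogonal projection onto the space $\{(\alpha w_i+b)_i:\alpha\in\mathbb R,\ b\in\mathbb R^d\}$. Taking $W$ normalized, an element $Y$ of this space satisfies $\|Y\|_2\ge|\alpha|\rho$ by (∗), and $\|Y\|_\infty\le\|Y\|_2+2|\alpha|$. Hence
$$\|\Pi V\|_\infty\le3\rho^{-1}\|V\|_2\quad\text{for all }V.\tag{4}$$

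We measure progress by the seminorm
$$\Phi(U)=\|U-\Pi U\|_\infty+K\|U-\Pi U\|_2,\qquad K=C\rho^{-8},$$
with $C$ large. By (4), $\Phi(V)\le2K\|V\|_\infty$ for all $V$. Say that $(U,G)$ is *admissible* if $\Phi(U)\le\rho/4$, $G$ is dense, and $\Pi U$ is a normalized copy of $W$ in which every edge of $G$ has length at least $\rho$.

**Lemma 5.4 (Contraction).** *There are $\gamma=\Theta(\rho^8)$ and $\lambda=\Theta(\rho^{14})$, both less than $1/2$, such that every admissible $(U,G)$ satisfies*
$$\|F\|_2\le C\Phi(U)/\rho\qquad\text{and}\qquad\Phi(U-\gamma F)\le(1-2\lambda)\Phi(U).$$

**Lemma 5.5 (Variance).** *If $(U,G)$ is admissible and $\Phi(U)\le\eta$, then for every $i$,*
$$\mathbb E|Z_i|^2\le C\kappa^2d\,\big(\eta/k+\eta^2\log k\big).$$

The term $\eta/k$ is the source of the gain. A single comparison is mispredicted with probability about $\eta$, and the lemma shows that the mistakes involving one class behave almost as if they were independent.

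**Corollary 5.6.** *For $\eta\in(0,1)$, Algorithm 1 can be run with*
$$\kappa^{O(1)}\,d\,\Big(1+\frac1{k\eta}\Big)\log^3(k/\delta)$$
*rankings so that, with probability at least $1-\delta$, its output is within $\eta$ in $\|\cdot\|_\infty$ of a normalized copy of $W$.*

*Proof.* Set $\eta_0=c\lambda\rho^3$ and $\eta_s=(1-\lambda)^s\eta_0$, and let $T$ be the first index with $\eta_T\le\eta$. Write $U^s$ for the iterate before round $s$.

*Initialization.* Let $\theta=c\eta_0\rho^3/K$ and $n_0=C(d\log(1/\theta)+\log(k/\delta))/\theta$. Apply the realizable VC bound for halfspaces to each pair of classes. With probability $1-\delta/2$, every $u^0_{ij}$ disagrees with $w_{ij}$ on mass at most $c\theta$, and so by (1) makes an angle at most $\theta$ with it. Lemma 5.3 for the complete graph then gives $\Phi(U^0)\le CK\rho^{-3}\theta\le\eta_0$.

*Induction.* We maintain
$$\Phi(U^s)\le\eta_s,\qquad\|\Pi U^s-U^0\|_\infty\le\eta_0+C\rho^{-2}\sum_{t<s}\eta_t\le\rho/4.$$
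These bounds imply admissibility:

- The diameter of $\Pi U^s$ is in $[1/2,2]$.
- Its coefficient $\alpha$ is positive, as one sees from a pair with $|u^0_{ij}|=1$.
- In $\Pi U^s$, edges of $G$ have length at least $\rho$ and non-edges have length at most $3\rho$. So $G$ is dense by (∗).

Let $\delta_s=\frac\delta8\min(s+1,T-s)^{-2}$, so that $\sum_s\delta_s\le\delta/2$. By Lemma 5.5, a batch of size
$$m_s=\kappa^{O(1)}d\Big(\log k+\frac1{k\eta_s}\Big)\log(k/\delta_s)$$
ensures $\|\hat F-F\|_\infty\le\lambda\eta_s/(2K)$ with probability $1-\delta_s$. Lemma 5.4 then gives
$$\Phi(U^{s+1})\le(1-2\lambda)\eta_s+\lambda\eta_s=\eta_{s+1}.$$
By (4) and Lemma 5.4, $\Pi U$ moves by at most $C\rho^{-2}\eta_s$. This completes the induction.

*Sample size.* There are $O(\lambda^{-1}\log k)$ rounds with $\eta_s\ge1/k$, and each uses $\kappa^{O(1)}d\log^2(k/\delta)$ rankings. In the other rounds, use $1/\eta_s\le(1-\lambda)^{T-1-s}/\eta$ and $\delta_s\ge\delta/(8(T-s)^2)$. Their sizes sum to at most $\kappa^{O(1)}d\log^2(k/\delta)/(k\eta)$. ∎

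We also need two facts about Gaussian perturbations, proved in Appendix C. The second is a form of the anti-concentration bound of Nazarov (2003).

**Lemma 5.7.** *With probability at least $1-\delta$, a $\sigma$-smoothed teacher has diameter at most $C\sqrt{\log(k/\delta)}$, satisfies $|w_{ij}|\ge c\sigma\delta/k^2$ for all $i\ne j$, and is $\kappa$-spread for $\kappa=C\log(k/\delta)/\sigma$.*

**Lemma 5.8.** *For $k$ independent normal variables with arbitrary means and common variance $\nu^2$, the two largest differ by at most $t$ with probability at most $Ct\sqrt{\log k}/\nu$.*

*Proof of Theorem 5.1.* Take $\kappa$ from Lemma 5.7. If $k<200\kappa$, use the maximum-margin learner, since then $kd/(\epsilon\delta)\le(200\kappa)^2d/(\delta k\epsilon)$.

Otherwise, run Algorithm 1 with accuracy $c\eta/\sqrt{\log(k/\delta)}$, where $\eta$ is chosen below. With probability $1-2\delta$, the conclusions of Lemma 5.7 hold and some copy $U$ of the output satisfies $\|U-W\|_\infty\le\eta$. Write $V=U-W$.

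If $y_W(x)=i$ and $y_U(x)=j\ne i$, then $w_{ij}$ and $u_{ij}$ disagree on $x$, and
$$\mathrm{gap}(x)\le\langle w_{ij},x\rangle\le|\langle v_{ij},x\rangle|.$$
In the plane of $w_{ij}$ and $u_{ij}$, the disagreement region is a double wedge of angle at most $2\pi\eta/|w_{ij}|$. Let $R=C\log(k/(\sigma\delta))$. By (1), the part of the wedge beyond radius $R$ has mass at most $C\eta e^{-cR}/|w_{ij}|\le\eta/k^2$. Within radius $R$ we have $|\langle v_{ij},x\rangle|\le2R\eta$. Therefore
$$L(y_U)\le\Pr_x[\mathrm{gap}(x)\le2R\eta]+\eta.$$

For fixed $x$, the scores are independent normals of variance $\sigma^2|x|^2/d$. Also $\mathbb E[\sqrt d/|x|]\le C$. To see this, take $\lfloor d/2\rfloor$ disjoint pairs $x_{(p)}$ of coordinates. By convexity, $\sqrt d/|x|$ is at most $\sqrt3$ times the average of $1/|x_{(p)}|$, whose mean is bounded by (1).

Lemma 5.8 and Markov's inequality now give
$$\Pr_x[\mathrm{gap}(x)\le2R\eta]\le\frac{CR\eta\sqrt{\log k}}{\sigma\delta}$$
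with probability $1-\delta$ over $W$. Choose $\eta=c\epsilon\sigma\delta/(R\sqrt{\log k})$, and replace $\delta$ by $\delta/3$. ∎

*Remark.* When $k\ge200\kappa$, the same sample size controls the normalized Kendall tau loss. That loss is at most $C\eta$ times the average of $1/|w_{ij}|$, and $\mathbb E[1/|w_{ij}|]\le C/\sigma$.

## 6 The value of a ranking

We now show that Theorem 5.1 is tight, and that argmax labels gain almost nothing from the randomness of the teacher. Both bounds hold even if the learner knows the distributions of the inputs and of the teacher.

**Theorem 6.1.** *Let $\mathcal D=N(0,I_d)$, let $W$ be the Gaussian teacher, and let $k\ge C$ and $\epsilon\le c$. A learner has $\Pr[L(h)>\epsilon]\ge c$ in each of the following cases:*

*(a) $d\ge3$, and it uses $m\le\frac{c}{\log^2k}\big(d+\frac d{k\epsilon}\big)$ rankings;*

*(b) $d\ge\log^2k$, and it uses $m\le\frac c{\log^2k}\cdot\frac{kd}\epsilon$ argmax labels.*

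*Proof.* Let $\tau=C_1\epsilon/\sqrt{\log k}\le c/\sqrt{\log k}$, where $C_1$ is a large constant. Write $w_1=\tilde w+\tau v$, with independent $\tilde w\sim N(0,(1-\tau^2)I/d)$ and $v\sim N(0,I/d)$. We condition on $\Gamma=(\tilde w,w_2,\dots,w_k)$ and apply Lemma 4.2 to $v$. Define
$$M(x)=\max_{j\ge2}\langle w_j,x\rangle,\qquad a(x)=\frac{M(x)-\langle\tilde w,x\rangle}\tau.$$
The label is $1$ exactly when $\langle v,x\rangle>a(x)$.

*The band.* Let $Q$ be the standard normal tail function, and set
$$B_\Gamma=\Big\{x:\ |a(x)|\le1,\ \ \tfrac1{4k}\le Q(M(x))\le\tfrac1{2k}\Big\}.$$
For fixed $x$, the variable $Q(M(x))$ is the minimum of $k-1$ independent uniform variables. So the second condition holds with probability at least $c$. When it holds, $M(x)=\Theta(\sqrt{\log k})$, and the density of $\langle\tilde w,x\rangle$ within $\tau$ of $M(x)$ is $\Theta(\sqrt{\log k}/k)$. Hence
$$\beta:=\Pr_{\Gamma,x}[x\in B_\Gamma]=\Theta\big(\tau\sqrt{\log k}/k\big).$$

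Let $\Pr^*$ denote the law of $(\Gamma,x)$ conditioned on $x\in B_\Gamma$. Given $x$, it has two useful properties. The components of $\Gamma$ orthogonal to $x$ keep their law and remain independent of the parallel components. Also, by the computation above, the law of $(w_2,\dots,w_k)$ has density at most $C$ with respect to its original law.

*Good values of $\Gamma$.* We claim that each of the following fails with $\Pr^*$-probability at most $1/10$. Here $x'$ is a fresh input.

1. $\Pr_{x'}[x'\in B_\Gamma]\ge\beta/10$.
2. $\sum_{j\ge2}1/|\tilde w-w_j|\le Ck$.
3. In case (b), $\mathbb E_{x'}e^{-a(x')^2/4}\le C\tau\log^{3/2}k/k$.

The first holds because $\Pr^*$ weights $\Gamma$ by $\Pr_{x'}[B_\Gamma]/\beta$. For the second, keep only the $d-1\ge2$ coordinates orthogonal to $x$. This gives $\mathbb E^*[1/|\tilde w-w_j|]\le C$, and Markov's inequality applies.

For the third, put $r=\langle x,x'\rangle/d$. Condition on $x,x',w_2,\dots,w_k$ and $\langle\tilde w,x\rangle$. Then $\langle\tilde w,x'\rangle$ is normal, with variance $s^2=(1-\tau^2)(1-r^2)$ and mean $\mu$ satisfying $|\mu|\le C|r|\sqrt{\log k}$. The conditional mean of $e^{-a(x')^2/4}$ is therefore
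$$\frac{\sqrt2\,\tau}{\sqrt{s^2+2\tau^2}}\exp\Big(-\frac{(M(x')-\mu)^2}{2(s^2+2\tau^2)}\Big).$$

Let $t$ solve $Q(t)=2\log k/k$. Given $x$ and $x'$, the event $M(x')<t$ has $\Pr^*$-probability at most $C/k$. Off this event, the exponential factor is at most
$$Ce^{-t^2/2+t|\mu|}\le C\,\frac{\log^{3/2}k}k\,e^{C|r|\log k}.$$
Finally, $\mathbb E[e^{C|r|\log k}(1-r^2)^{-1/2}]\le C$ by Cauchy–Schwarz. Here we use that $\sqrt d\,r$ is 1-subgaussian, that $d\ge\log^2k\ge4$, and that $\mathbb E(1-r^2)^{-1}=(d-2)/(d-3)$. Markov's inequality proves the claim.

*Applying Lemma 4.2.* Fix $\Gamma$ with these properties. The band is covered by the slabs $|\langle\tilde w-w_j,x\rangle|\le\tau$. By (2) and properties 1 and 2, for every unit vector $e$,
$$\Pr\big[|\langle e,x\rangle|\ge s\mid x\in B_\Gamma\big]\le Ck^2e^{-cs^2}.$$
So we may take $\Lambda=C\log k$.

Given $\Gamma$ and the input, a ranking is determined by the position of class 1. Its entropy is at most $\log k$, and also at most $Ck\tau$ by (3) and property 2. An argmax label is determined by whether class 1 wins, and property 3 bounds its entropy. Thus we may take
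$$J=Cm\min(\log k,\,k\tau)\ \text{ in case (a)},\qquad J=Cm\tau\log^{3/2}k/k\ \text{ in case (b)}.$$
In both cases the assumption on $m$ gives $\Lambda J\le d/1000$.

By Lemma 4.2, with probability at least $\beta/20$ over the teacher, the sample and $x$, the classifier is wrong about whether $y_W(x)=1$ while $|\langle w_1,x\rangle-M(x)|\le\tau$. This inequality implies $\mathrm{gap}(x)\le\tau$.

*Summing over classes.* The argument applies to every class, and a mistake concerns at most two classes. Hence
$$X=\Pr_x[h(x)\ne y_W(x),\ \mathrm{gap}(x)\le\tau]$$
satisfies $\mathbb EX\ge k\beta/40\ge c\tau\sqrt{\log k}$.

Given the scores at $x$, the scores at $x'$ are independent normals of variance $1-r^2$. Two applications of Lemma 5.8 give, for $d\ge3$,
$$\mathbb EX^2\le\Pr[\mathrm{gap}(x)\le\tau,\ \mathrm{gap}(x')\le\tau]\le C\tau^2\log k\cdot\mathbb E(1-r^2)^{-1/2}\le C\tau^2\log k.$$
By the Paley–Zygmund inequality, $L(h)\ge X\ge c\tau\sqrt{\log k}>\epsilon$ with probability at least $c$. ∎

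*Remark.* For large $k$, rankings help the Gaussian teacher even when $d=2$. As $W$ is rotated through an angle from $0$ to $\pi$, the mass on which its labels change moves continuously from $0$ to $1$. Let $W'$ be the first rotation that changes mass $3\epsilon$. Its angle is a rotation-invariant function of $W$, so $W'$ is again a Gaussian teacher. With $m\le1/(6\epsilon)$ argmax labels, the two teachers give the same sample with probability at least $1/2$, so every learner fails with probability at least $1/4$. In contrast, $\tilde O(1+1/(k\epsilon))$ rankings suffice.

## 7 Conclusions

The value of passive label comparisons depends on the geometry of the teacher's weights. Under the same Gaussian inputs, a ranking is worth $\Theta(1)$ labels in the worst case. For a Gaussian teacher with $d\ge\log^2k$ and $\epsilon\le1/k$, it is worth $\tilde\Theta(k^2)$ labels. Comparisons between losing classes locate the weight vectors, and rigidity carries this precision to the decision boundary.

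Several questions remain. The powers of $\log k$ and $1/\sigma$ in Theorem 5.1 are large, so our results do not predict the gain at moderate $k$. We do not know whether every classifier consistent with the rankings attains the same rate. Finally, we assumed exact and complete rankings, and it would be useful to know how much of the gain survives noise or truncation to the top few classes.

## A Proof of Lemma 4.2

We use the Gaussian Brascamp–Lieb inequality in entropy form (Carlen and Cordero-Erausquin, 2009). Let $e$ be a random unit vector with $\mathbb E\,ee^\top\preceq\ell I$. Let $\pi$ be a law on $\mathbb R^d$, with marginal $\pi_e$ in direction $e$. Then
$$\mathbb E_e\,\mathrm{KL}(\pi_e\,\|\,N(0,1))\le\ell\cdot\mathrm{KL}(\pi\,\|\,N(0,I)).$$
(If $\pi$ has density $f$ relative to the Gaussian, the relative Fisher information of $\pi_e$ is at most $\mathbb E_\pi\langle\nabla\log f,e\rangle^2$. Average over $e$ and integrate along the Ornstein–Uhlenbeck flow.)

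Apply this to the posterior of $\sqrt d\,v$ given $S$, with $e=x/\sqrt d$ conditioned on $x\in B$, so that $\ell=\Lambda/d$. By Pinsker's inequality, the posterior of $\langle v,x\rangle$ has mean total variation distance at most $\sqrt{\Lambda J/(2d)}<0.03$ from $N(0,1)$.

For $|a|\le1$, each of $[a-1,a]$ and $(a,a+1]$ has standard normal mass at least $0.13$. The predictor is wrong on one of these two intervals, which gives the bound. ∎

## B Proofs of Lemmas 5.3–5.5

*Proof of Lemma 5.3.* By density and (∗), at least $0.98k^2$ ordered pairs $(a,a')$ are adjacent and have $|w_{aa'}|\ge\rho$. The average of $q_a+q_{a'}+q_{aa'}\mathbf 1[a\sim a']$ over all $k^2$ pairs is $3q$. So one of these pairs has $q_a+q_{a'}+q_{aa'}\le4q$.

Choose $\alpha,b$ so that the residuals $v_i=u_i-\alpha w_i-b$ satisfy $v_a=0$ and $|v_{a'}|=q_{aa'}$. Note that $|P_{w_{ij}}v_{ij}|=q_{ij}$ for all $i\neq j$.

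Let $N$ be the set of common neighbors of $a,a'$ at distance at least $\rho$ from the line through $w_a,w_{a'}$. Then $|N|\ge0.97k$. For $j\in N$, the area formula shows that the angle $\phi$ between $w_{ja}$ and $w_{ja'}$ has $\sin\phi\ge\rho^2/4$. The sine of the angle between lines satisfies the triangle inequality, so
$$|v_j|\sin\phi\le|P_{w_{ja}}v_j|+|P_{w_{ja'}}v_j|\le q_{ja}+q_{ja'}+q_{aa'}.$$
Hence $\frac1k\sum_{j\in N}|v_j|\le16\rho^{-2}q$.

Now fix any $i$ with $v_i\ne0$. If $w_j$ is at distance at least $\rho$ from the line $w_i+\mathbb Rv_i$, then
$$|P_{w_{ij}}v_i|\ge\rho|v_i|/2.\tag{5}$$
This holds for at least $0.95k$ neighbors $j\in N$ of $i$, and each of them gives $\rho|v_i|/2\le q_{ij}+|v_j|$. Summing over them proves the lemma. ∎

**Wedge estimates.** Let $\chi(w)=\mathbb E[\operatorname{sign}\langle w,x\rangle\,x]$. Let $D$ be the region where two nonzero vectors $w$ and $w+v$ disagree. Their angle $\theta$ satisfies
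$$|P_wv|/|w+v|\le\theta\le\pi|v|/|w|.$$
For a unit vector $e$, integrating (1) over the span of $w,v,e$ gives
$$\mathbb E\big[\mathbf 1_D(1+\langle e,x\rangle^2)\big]\le C|v|/|w|,\qquad\text{and so}\qquad|\chi(w+v)-\chi(w)|\le C|v|/|w|.\tag{6}$$
The lower bound in (1), applied in the plane of $w$ and $v$, gives
$$\langle\chi(w+v)-\chi(w),v\rangle\ge2\,\mathbb E\big[\mathbf 1_D|\langle w+v,x\rangle|\big]\ge c|w+v|\theta^2\ge\frac{c\,|P_wv|^2}{|w+v|}.\tag{7}$$

In the next two proofs we replace $W$ by its copy $\Pi U$, and put $V=U-W$.

*Proof of Lemma 5.4.* We have $F_i=\frac1k\sum_{j\sim i}(\chi(u_{ij})-\chi(w_{ij}))$. By (6), $|F_i|\le C(|v_i|+\|V\|_2)/\rho$, so $\|F\|_2\le C\|V\|_2/\rho$.

Since $\chi$ is odd, (7) gives
$$\frac1k\sum_i\langle F_i,v_i\rangle=\frac1{k^2}\sum_{\{i,j\}\in G}\langle\chi(u_{ij})-\chi(w_{ij}),v_{ij}\rangle\ge\frac c{k^2}\sum_{\{i,j\}\in G}q_{ij}^2\ge c\rho^6\|V\|_2^2.$$
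The last step uses Lemma 5.3, Cauchy–Schwarz, and the fact that $\|V\|_2$ is the distance from $U$ to the range of $\Pi$.

The new residual is $V^+=(I-\Pi)(V-\gamma F)$. Take $\gamma=c\rho^8$ with $c$ small, and expand $\|V-\gamma F\|_2^2$. This yields
$$\|V^+\|_2\le(1-c\gamma\rho^6)\|V\|_2.\tag{8}$$

For a single class, let $F_i'=\frac1k\sum_{j\sim i}(\chi(w_{ij}+v_i)-\chi(w_{ij}))$. By (6),
$$|F_i-F'_i|\le C\|V\|_2/\rho,\qquad|F'_i|\le C|v_i|/\rho.$$
By (7), (5) and (∗), $\langle F'_i,v_i\rangle\ge c\rho^2|v_i|^2$. Thus $|v_i-\gamma F'_i|\le(1-c\gamma\rho^2)|v_i|$. Since $V^+=V-\gamma F+\gamma\Pi F$, inequality (4) gives
$$\|V^+\|_\infty\le(1-c\gamma\rho^2)\|V\|_\infty+C\gamma\rho^{-2}\|V\|_2.\tag{9}$$

Add $K$ times (8) to (9). For $K=C\rho^{-8}$ with $C$ large, half of the decrease in (8) absorbs the last term of (9). The lemma follows with $\lambda=c\gamma\rho^6$. ∎

*Proof of Lemma 5.5.* Fix $i$. For $j\sim i$, let $D_j$ be the region where $u_{ij}$ and $w_{ij}$ disagree. Let $h_{jl}$ be the distance from $w_l$ to the line through $w_i$ and $w_j$.

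Fix a unit vector $e$ and neighbors $j,l$ with $h_{jl}>0$. Let $z$ be the projection of $x$ onto the span of $w_{ij},w_{il},v_{ij},v_{il},e$. On $D_j\cap D_l\cap\{|z|\le t\}$, both $|\langle w_{ij},z\rangle|$ and $|\langle w_{il},z\rangle|$ are at most $2\eta t$. For $t\ge1$, this confines $z$ to volume at most $C\eta^2t^5/(\rho h_{jl})$. Summing (1) over the shells $t-1\le|z|\le t$ gives
$$\mathbb E\big[\mathbf 1_{D_j\cap D_l}\langle e,x\rangle^2\big]\le\frac{C\eta^2}{\rho h_{jl}}.$$

For all neighbors $j,l$, the left side is also at most $C\eta/\rho$, by (6). Summing over an orthonormal basis of vectors $e$, we obtain
$$\mathbb E|Z_i|^2\le\frac{Cd\eta}{\rho k^2}\sum_{j\sim i}\sum_l\min(1,\eta/h_{jl}).$$
Since the teacher is $\kappa$-spread, the inner sum is
$$\int_0^1\#\{l:h_{jl}\le\eta/t\}\,dt\le1+\int_{1/k}^1\kappa(1+2k\eta/t)\,dt\le C\kappa(1+k\eta\log k).$$
Substituting $1/\rho=2000\kappa$ completes the proof. ∎

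## C Proofs of Lemmas 5.7 and 5.8

*Proof of Lemma 5.7.* The diameter bound follows from Gaussian concentration. For a fixed line $\ell$, Anderson's inequality and the bound $\Pr[\chi_n^2\le s^2n]\le(\sqrt e\,s)^n$, with $n=d-1$, give
$$\Pr[\mathrm{dist}(w_l,\ell)\le t]\le Ct/\sigma.$$
In particular $\Pr[|w_{ij}|\le t]\le Ct/\sigma$, and a union bound gives the separation.

Condition on $w_i$ and $w_j$. By Chernoff's bound, the number of points within $t$ of the line through them is at most $C(kt/\sigma+\log(k/\delta))$, except with probability $\delta/(10k^3)$. Take a union bound over all pairs and all dyadic $t$ between $\sigma/k$ and $\sigma$. After adjusting $C$, the count bound holds for all $t\ge0$.

Now consider a tube of radius $t$ about an arbitrary line, containing at least two points. Choose the first and last of its points in the direction of the line. Every point in the tube is within $2t$ of the segment between these two. The count bound therefore extends to all lines, and with the diameter bound it gives the stated $\kappa$. ∎

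*Proof of Lemma 5.8.* Assume $\nu=1$. Let $\varphi$ be the standard normal density and $R=\sqrt{2\log k}$. The Mills ratio bound $\varphi(z)\le(1+z_+)Q(z)$ implies
$$\varphi(z)\le(1+R)\,Q(b)+1/k\qquad\text{for all }z\ge b.$$
Condition on all variables except the $i$-th, and let $b$ be their maximum minus the $i$-th mean. Integrate this inequality over $[b,b+t]$ and remove the conditioning. The probability that variable $i$ is the largest by a margin of at most $t$ is then at most
$$t\big((1+R)\Pr[i\text{ is the largest}]+1/k\big).$$
Summing over $i$ gives $t(2+R)$. ∎
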